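\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zc}{Z^{\circ}}
\newcommand{\Lc}{L^{\circ}}

\title{Selective Inference for Latent Group Panel Models\\ with Many Units and Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of linear hypotheses on group-specific coefficients when the groups are estimated from a panel of $N$ units and $T$ periods. The truncated $\chi^2$ tests of Akg\"un and Okui (2025) are exact for spherical Gaussian errors with known variance. For other errors their theory holds $N$ fixed. We show that these tests can reject a true null with probability tending to one when $N/T\to\infty$, and we repair them. The new test trims a thin layer from the selection region and randomizes when the data fall in that layer. Conditional on the estimated groups, its $p$-value is uniform up to an average error that is polynomially small in $T$, even when $N$ is exponential in a power of $T$. The result needs no group separation and allows non-Gaussian errors with unknown serial and cross-sectional dependence. The test is asymptotically equivalent to the original test for fixed $N$, and to the oracle Wald test under separation. We also prove that randomization is necessary: in homogeneous Gaussian panels with $N/T^3\to\infty$, every test with the same guarantee is asymptotically a coin flip.
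\end{abstract}

\section{Introduction}

Panel data models with latent groups allow coefficients to differ across units while keeping the number of parameters small. In applications the groups are found by clustering, and hypotheses about them are tested on the same data. Conventional Wald tests can then fail badly if the groups are not well separated. Akg\"un and Okui (2025), henceforth AO, address this by conditioning on the estimated groups. Their Theorems 1 and 2 give an exact truncated $\chi^2$ law for the Wald statistic under spherical Gaussian errors with known variance. Their Theorems 3 and 4 extend it to other errors as $T\to\infty$ with $N$ fixed.

This paper asks what happens when $N$ grows, which is the situation in which grouping is most useful. AO leave the question open. They observe that the rejection region is not convex, so that high-dimensional central limit theorems, such as those of Chang et al.\ (2024), do not apply. There are two further obstacles. The number of possible partitions is exponential in $N$, so every conditioning event may be rare. In addition, under unknown dependence the test involves an $NK\times NK$ covariance matrix, where $K$ is the number of regressors, and only $T$ periods are available to estimate it.

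We first show that the asymptotic theorems of AO do not extend as they stand. With independent Rademacher errors, known variance and $N/T\to\infty$, the size tends to one (Proposition \ref{prop:fail}).

Our main result, Theorem \ref{thm:main}, restores the truncated $\chi^2$ approximation. We remove from the truncation set the points that are very close to producing a different clustering. If the observed data are among those points, the test randomizes. The resulting $p$-value is conditionally uniform up to an average error $O(T^{-1/100})$ whenever $\log N\le T^{1/100}$. In particular, $N$ may grow like any power of $T$. The bound is uniform over the coefficients and over clustering rules. The covariance matrix is estimated, and the errors may be discrete, heteroskedastic, and dependent over time and across units. We have not optimized the exponent.

Two further theorems describe the cost of trimming. Theorem \ref{thm:power} shows that asymptotically there is none in the fixed-$N$ setting of AO, or under group separation with large $N$. Theorem \ref{thm:coin} shows that in very large homogeneous panels no test with our guarantee can avoid randomizing.

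The proof uses no Gaussian approximation of the vector of unit-level estimates. We couple the data with a tilted copy, which gives an approximate Cameron--Martin formula in the tested directions only. A separate argument shows that few clusterings can occur away from the boundary, however many are possible.

\subsection*{Relation to the literature}

\paragraph{Latent group structure.}
The estimators we consider go back to Lin and Ng (2012) and Bonhomme and Manresa (2015). Patton and Weller (2023) test homogeneity by splitting the sample. Wan et al.\ (2025) give selective tests for the equality of two groups. Apart from AO, the closest work is Akg\"un et al.\ (2026). For clusters of means, they allow serial and cross-sectional dependence, estimated covariances, multiple initializations and an estimated number of clusters, and they condition only on the final partition. We follow them in decomposing the data in the metric of the estimated covariance matrix. Their theory fixes $N$ and treats selection events of positive limiting probability. We remove both restrictions and obtain a uniform error bound. In exchange, our moment and mixing conditions are stronger than a fixed-$N$ analysis needs.

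\paragraph{Selective conditional inference.}
The conditioning device is that of Lee et al.\ (2016), adapted to clustering by Gao et al.\ (2024) and Chen and Witten (2023). Chen and Gao (2026) treat independent Gaussian observations with an unknown common covariance. For non-Gaussian errors, Tibshirani et al.\ (2018) prove uniform validity in fixed dimension and give a high-dimensional counterexample for variable selection. Tian and Taylor (2017) allow growing dimension with independent errors of known variance. They require affine selection and restrict both the number of outcomes and the width of the truncation interval. We impose none of these conditions. The idea of withholding an answer near a decision boundary is borrowed from the propose-test-release method of Dwork and Lei (2009).

Section \ref{sec:set} gives the model and assumptions, and Section \ref{sec:est} the estimators. Section \ref{sec:test} contains the test and the theorems. Section \ref{sec:ci} treats confidence sets, and Section \ref{sec:con} concludes. Proofs are in the appendices.

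\textit{Notation:} $|\cdot|$ is the Euclidean or operator norm, or the size of a set. For $z=(z_1',\dots,z_N')'\in\R^{NK}$, let $\|z\|_\infty=\max_i|z_i|$. We write $\|\xi\|_{\psi_1}=\inf\{a>0:\E e^{|\xi|/a}\le2\}$. The standard normal law on $\R^q$ is $\nu$, its density is $\varphi$, and $\chi$ is the law of the norm of a standard normal vector.

\section{Settings}\label{sec:set}

\subsection{Model and hypotheses}

We observe
\[
Y_{it}=X_{it}'B_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
where $B=(B_1',\dots,B_N')'\in\R^{NK}$ is unrestricted. Let $Q_i=T^{-1}\sum_tX_{it}X_{it}'$ and let $\hat B$ stack the unit-by-unit least squares estimates. Put $Z=\sqrt T\hat B$ and $\mu=\sqrt TB$. For $I\subset\{1,\dots,T\}$, let $\zeta(I)\in\R^{NK}$ have blocks
\[
\zeta_i(I)=T^{-1/2}Q_i^{-1}\sum_{t\in I}X_{it}\varepsilon_{it},
\]
so that $Z=\mu+\zeta(\{1,\dots,T\})$.

An \emph{outcome} $\gamma$ is a vector of memberships $(g_1,\dots,g_N)$ in $G$ nonempty groups, possibly with further discrete information such as the path of an algorithm. As in AO, its pseudo-true coefficients are
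\[
\theta_g(\gamma)=\Big(\sum_{i:g_i=g}\Phi_i\Big)^{-1}\sum_{i:g_i=g}\Phi_iB_i .
\]
Here $\Phi_i=Q_i$ for panel clusterwise regression (PCR) and $\Phi_i=I_K$ for two-step KMeans (TSK). The hypothesis $R\theta(\gamma)=r$ therefore has the form
\[
H_0:\ \Lambda_\gamma B=r
\]
for a known $q\times NK$ matrix $\Lambda_\gamma$, and $\Lambda_\gamma\hat B$ is the usual estimator of $R\theta(\gamma)$. Both $R$ and $q$ may depend on $\gamma$.

\subsection{Assumptions}

Throughout, $\kappa\ge1$ is a constant and
\[
h=T^{1/100},\qquad n=\lfloor T^{3/5}\rfloor=\lfloor h^{60}\rfloor .
\]
Split the periods into consecutive blocks $I_1,\dots,I_n$ whose lengths differ by at most one. Let $D_j$ be block diagonal with $i$th block $T^{-1}Q_i^{-1}\sum_{t\in I_j}X_{it}X_{it}'$.

\begin{assumption}\label{as}
(a) The regressors are nonrandom, $|X_{it}|\le\kappa$ and $\lambda_{\min}(Q_i)\ge1/\kappa$.
(b) The vectors $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})'$ have mean zero, and their $\beta$-mixing coefficients satisfy $\beta(k)\le\kappa N^\kappa e^{-k/\kappa}$.
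(c) $\|\zeta_i(I)\|_{\psi_1}\le\kappa(|I|/T)^{1/2}$ for all $i$ and $I$.
\end{assumption}

\begin{definition}
An outcome $\gamma$ is \emph{regular} if $q\le\kappa$, the matrix $\Omega_\gamma=\Var(\Lambda_\gamma Z)$ is nonsingular, and $A_\gamma=\Omega_\gamma^{-1/2}\Lambda_\gamma$ satisfies
\[
\|A_\gamma\zeta(I)\|_{\psi_1}\le\kappa(|I|/T)^{1/2},\qquad \|A_\gamma D_j(Z-\mu)\|_{\psi_1}\le\kappa/n\qquad\text{for all $I$ and $j$}.
\]
\end{definition}

Regularity says that no small set of periods dominates the contrast. It concerns a fixed partition and does not involve the selection event. The matrix $\Var(Z)$ may be singular.

\subsection{Examples}

Suppose Assumption \ref{as}(a) and (b) hold. Suppose also that, for an $N\times N$ matrix $\Xi$ with bounded diagonal, the stacked errors satisfy
\[
\kappa_0^{-1}I_T\otimes\Xi\preceq\Var(\varepsilon)\preceq\kappa_0I_T\otimes\Xi,\qquad \|a'\varepsilon\|_{\psi_1}\le\kappa_0\Var(a'\varepsilon)^{1/2}\ \text{ for all }a .
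\]
The last condition holds for every linear transformation of independent standardized variables with bounded $\psi_1$ norms. Assumption \ref{as}(c) then holds, after enlarging $\kappa$.

\paragraph{Example 1: Weak cross-sectional dependence.} Let $\Xi=I_N$, with unit-specific regressors. This covers any error covariance matrix whose eigenvalues are bounded above and away from zero.

\paragraph{Example 2: Common regressors.} Let $X_{it}=X_t$, with $\Xi$ arbitrary. This covers factor structures of any strength.

\medskip
In both examples, every outcome with bounded $q$ and nonsingular $\Omega_\gamma$ is regular for a suitable $\kappa$. To see this, write $v'\zeta(\{t\})=a_t'\varepsilon_t$ and $s(v)^2=\sum_{i,l}\Xi_{il}v_i'v_l$. Assumption \ref{as}(a) gives
\[
a_t'\Xi a_t\le Cs(v)^2/T,\qquad \sum_ta_t'\Xi a_t\ge s(v)^2/C,\qquad s(D_j'v)\le Cs(v)/n .
\]
Apply these bounds to the rows $v'$ of $A_\gamma$, for which $\Var(v'Z)=1$.

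\section{Estimators}\label{sec:est}

The PCR and TSK objectives equal $\sum_i(Z_i-\vartheta_{g_i})'\Phi_i(Z_i-\vartheta_{g_i})$, where $\vartheta_g=\sqrt T\theta_g$, up to scale and an additive term free of the parameters. We call the minimizer the \emph{least squares partition} and label its groups in order of first appearance. In practice one starts from random labels and alternates between updating centers and memberships. The resulting sequence of memberships is the \emph{path}, which is what AO condition on.

We allow any measurable map $\Gamma$ from $\R^{NK}$ to a countable set of outcomes, and set $\hat\gamma=\Gamma(Z)$. Random seeds are held fixed. This includes the least squares partition, the path, and the best of many runs. It also includes choosing $G$ by adding a nonrandom penalty to the objective.

\begin{definition}\label{def:d}
\emph{Distance functions} for $\Gamma$ are maps $d_\gamma:\R^{NK}\to\R$ such that $|d_\gamma(z)-d_\gamma(\tilde z)|\le\|z-\tilde z\|_\infty$, and $d_\gamma(z)>0$ implies $\Gamma(z)=\gamma$.
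\end{definition}

One choice is the \emph{exact distance} $\inf\{\|z-\tilde z\|_\infty:\Gamma(\tilde z)\ne\gamma\}$, which may be costly to compute. Appendix \ref{app:set} gives an explicit choice for paths.

\section{Test Statistics}\label{sec:test}

\subsection{Conditional inference with many units}

Given a matrix $V$ standing for $\Var(Z)$, write $\Lambda=\Lambda_{\hat\gamma}$ and $y=\Lambda Z-\sqrt Tr$. The Wald statistic and the perturbed data are
\begin{equation}\label{eq:W}
W=y'(\Lambda V\Lambda')^{-1}y,\qquad Z(\phi)=Z+\big(\phi/\sqrt W-1\big)V\Lambda'(\Lambda V\Lambda')^{-1}y,\quad\phi\ge0 .
\end{equation}
A truncation set $\mathcal T\subset[0,\infty)$ gives the truncated $\chi^2_q$ tail probability
\begin{equation}\label{eq:p}
\chi\big(\mathcal T\cap[\sqrt W,\infty)\big)\big/\chi(\mathcal T).
\end{equation}
Suppose $\Var(\varepsilon)=\sigma^2I$ and $Q_i=Q$. The $p$-value $p_{\rm AO}$ of AO is \eqref{eq:p} with $V=\sigma^2I_N\otimes Q^{-1}$ and $\mathcal T=\{\phi:\Gamma(Z(\phi))=\hat\gamma\}$, where $\Gamma$ is the path.

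\begin{proposition}\label{prop:fail}
Let $K=1$, $X_{it}=1$, $B=0$ and $G=2$, with independent uniform initial labels. Let the $\varepsilon_{it}$ be independent and equal to $\pm1$ with equal probabilities. If $T$ is odd and $N/T\to\infty$, then $p_{\rm AO}\to0$ in probability for the true hypothesis $\theta_1=\theta_2$, for both PCR and TSK.
\end{proposition}

The truncation set depends on the units closest to the boundary between the groups. When $N$ is large, their positions matter on a scale finer than the accuracy of the normal approximation.

\subsection{Variance estimation and the trimmed test}

Let $\hat\zeta_j=\zeta(I_j)-D_j(Z-\mu)$. This vector is observable, since it is $\zeta(I_j)$ computed from the unit-level residuals $Y_{it}-X_{it}'\hat B_i$. In \eqref{eq:W} we use
\[
V=\hat V=\sum_{j=1}^n\hat\zeta_j\hat\zeta_j' .
\]
Draw $u\sim U[1/h,2/h]$ and $\omega\sim U[0,1]$, independently of each other and of the data. The \emph{trimmed $p$-value} $p(r)$ is defined as follows.
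\begin{itemize}
\item If $d_{\hat\gamma}(Z)>u$, then $p(r)$ is \eqref{eq:p} with $\mathcal T=\{\phi\ge0:d_{\hat\gamma}(Z(\phi))>u\}$. We set it to one if $\Lambda\hat V\Lambda'$ is singular or $W=0$.
\item If $d_{\hat\gamma}(Z)\le u$, then $p(r)=\omega$.
\end{itemize}
The groups and coefficients are estimated from the full sample, with no added noise. Only a $q\times q$ matrix built from $\hat V$ is inverted.

\subsection{Asymptotic analysis}

Let $P_\gamma=\Pr(\hat\gamma=\gamma)$ and
\[
\Delta_\gamma=\sup_{0\le\alpha\le1}\big|\Pr\big(p(\Lambda_\gamma B)\le\alpha,\ \hat\gamma=\gamma\big)-\alpha P_\gamma\big| .
\]
Thus $\Delta_\gamma/P_\gamma$ is the largest gap between the selective Type I error rate and the nominal level.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as} holds and $\log N\le T^{1/100}$. There is a constant $C$, depending only on $\kappa$ and $K$, such that the following holds for every $B$, every rule $\Gamma$ and every choice of distance functions. For each regular $\gamma$,
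\begin{equation}\label{eq:each}
\Delta_\gamma\le C\,T^{-1/100}P_\gamma+C\exp(-T^{1/25}).
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\sum_{\gamma\ \mathrm{regular}}\Delta_\gamma\le C\,T^{-1/100}.
\end{equation}
\end{theorem}

By \eqref{eq:each}, the selective Type I error rate is $\alpha+O(T^{-1/100})$ for every regular outcome with $P_\gamma\ge\exp(-T^{1/25}/2)$. By \eqref{eq:sum}, the absolute conditional error is of the same order on average over all regular outcomes, however rare or numerous they are. Both bounds are two-sided.

\subsection{Power}

Let $\rho_\gamma=T^{-1/2}\log^2(NT)\sup_{\|z\|_\infty\le1}|\Lambda_\gamma z|$. For PCR and TSK the supremum is at most a constant times $\sqrt G|R|$.

\begin{theorem}\label{thm:power}
Let the conditions of Theorem \ref{thm:main} hold and let $T\to\infty$. In (a) and (b), use the exact distance.

(a) Suppose $N$ is fixed, $Q_i=Q$ is fixed, $\Var(\varepsilon)=\sigma^2I$, $\mu\to\mu^*$ and $Z\to_d\mathcal N(\mu^*,\sigma^2I_N\otimes Q^{-1})$. Let $\Gamma$ be the path from fixed initial labels. For each regular path $\gamma$ under which $H_0$ holds, $(p-p_{\rm AO})\one\{\hat\gamma=\gamma\}\to0$ in probability.

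(b) Suppose the $B_i$ take $G\ge2$ values, each on at least $N/\kappa$ units, at mutual distances at least $s_T$, where $\sqrt Ts_T/\log(NT)\to\infty$. Let $\Gamma$ be the least squares partition into $G$ groups, and let the true partition $\gamma^0$ be regular. Then $\Pr(\hat\gamma=\gamma^0)\to1$ and $\sup_r|p(r)-\chi([\sqrt W,\infty))|\to0$ in probability.

(c) Let $p^+(r)=p(r)\one\{|\Lambda_{\hat\gamma}\hat B-r|\le\rho_{\hat\gamma}\}$. Then \eqref{eq:sum} also holds for $p^+$. With probability at least $1-C/T$, we have $p^+(r)=0$ for every $r$ with $|\Lambda_{\hat\gamma}B-r|>2\rho_{\hat\gamma}$.
\end{theorem}

Part (a) is the asymptotic setting of AO in our scaling. Part (b) gives the power of the oracle Wald test, at whatever rate the dependence allows. Part (c) gives consistency without any separation. It adds a simultaneous bound, in the spirit of the hybrid procedure of Andrews et al.\ (2024).

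\begin{remark}
Selection can remain random for very large $N$ without the test randomizing. Let $X_{it}=1$, take three equal groups with $B_i=-1,0,1$, and fit $G=2$ by least squares. For $\|z-\mu\|_\infty\le c\sqrt T$ with $c$ small, the optimal centers are near $\sqrt T(-1,\frac12)$ or $\sqrt T(-\frac12,1)$. The middle group therefore joins one outer group, chosen by the sign of $\bar z_1-2\bar z_2+\bar z_3$, where bars denote true group means. With probability tending to one, the exact distance is $|\bar Z_1-2\bar Z_2+\bar Z_3|/4$. If a common factor gives this combination a nondegenerate normal limit, then each of the two outcomes has limiting probability $1/2$ and $\Pr(d_{\hat\gamma}(Z)\le u)\to0$.
\end{remark}

\subsection{The need for randomization}

One may ask whether a better test could attain \eqref{eq:sum} without randomizing. Consider $K=1$, $X_{it}=1$, the least squares partition with $G=2$, and the hypothesis $R\theta=0$ for a fixed nonzero row vector $R$. Let $\mathcal P_\kappa$ be the set of distributions with $B=0$ under which Assumption \ref{as} holds and every outcome is regular. Let $\E_0$ denote expectation under $B=0$ and independent $\mathcal N(0,1)$ errors.

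\begin{theorem}\label{thm:coin}
There is an absolute constant $\kappa$ with the following property. Let $T\to\infty$, $N/T^3\to\infty$ and $\alpha\in(0,1)$. Let $\Psi(Y)\in[0,1]$ be the probability that a test rejects given the data. If
\[
\sup_{P\in\mathcal P_\kappa}\sum_\gamma\Big(\E_P\big[(\Psi-\alpha)\one\{\hat\gamma=\gamma\}\big]\Big)_+\to0,
\]
then $\E_0(\Psi-\alpha)_+\to0$.
\end{theorem}

If such a test has asymptotically exact size, then $\Psi\to\alpha$ in probability, so the test is a coin flip. If it is nonrandomized, its rejection probability tends to zero. In every case, contiguity bounds its power by $\alpha+o(1)$ against Gaussian alternatives with $T|B|^2=O(1)$. As in Bahadur and Savage (1956), the obstruction is a family of distributions that the data cannot distinguish from the Gaussian one. Under the family we construct, the partition determines the whole data set.

\section{Selective Confidence Sets}\label{sec:ci}

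Let $\mathcal C=\{r\in\R^q:p(r)>\alpha\}$, using the same $(u,\omega)$ for every $r$. For each regular $\gamma$ with $P_\gamma>0$, Theorem \ref{thm:main} gives
\[
\big|\Pr(\Lambda_\gamma B\in\mathcal C\mid\hat\gamma=\gamma)-(1-\alpha)\big|\le CT^{-1/100}+C\exp(-T^{1/25})/P_\gamma .
\]
When the test randomizes, $\mathcal C$ is empty or all of $\R^q$. For reporting, one can set $\omega=1$ and invert $p^+$. The resulting set is nonempty and lies within $\rho_{\hat\gamma}$ of the estimate. By Theorem \ref{thm:power}(c), its conditional undercoverage is $O(T^{-1/100})$ on average over regular outcomes.

\section{Conclusion}\label{sec:con}

Truncated $\chi^2$ inference after clustering can fail when units outnumber periods. After trimming, it is valid for $N$ exponential in a power of $T$, under non-Gaussian errors with unknown dependence.

Several questions remain. The exponent in Theorem \ref{thm:main} is too small to guide the choice of $u$ at usual sample sizes, and we have not run simulations. In homogeneous panels we expect the test to randomize for values of $N$ far below $T^3$, and we do not know where randomization first becomes necessary. Finally, our assumptions exclude lagged dependent variables and time-varying grouped fixed effects.

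\appendix
\section*{Appendices}

\section{Calculation of the Truncation Sets}\label{app:set}

Let $\gamma=(g_i^{(m)})$ be a path with nonempty groups, and let $\vartheta_g^{(m)}(z)$ be the $\Phi$-weighted mean of the $z_i$ with $g_i^{(m)}=g$. Suppose all eigenvalues of the $\Phi_i$ lie in $[\lambda_0,\lambda_1]$. Then $|\vartheta_g^{(m)}(z)|\le(\lambda_1/\lambda_0)\|z\|_\infty$. Hence $e_{ig}^{(m)}(z)=|\Phi_i^{1/2}(z_i-\vartheta_g^{(m-1)}(z))|$ is Lipschitz with constant $\lambda_2=\lambda_1^{1/2}(1+\lambda_1/\lambda_0)$. Define
\[
d_\gamma(z)=\frac1{2\lambda_2}\min_{m\ge1}\ \min_i\ \min_{g\ne g_i^{(m)}}\Big\{e_{ig}^{(m)}(z)-e^{(m)}_{ig_i^{(m)}}(z)\Big\}.
\]
This function is 1-Lipschitz. If it is positive, induction on $m$ shows that the algorithm follows $\gamma$. So it satisfies Definition \ref{def:d}, although it can be much smaller than the exact distance. Each $e_{ig}^{(m)}(Z(\phi))^2$ is quadratic in $\phi$. Thus $\mathcal T$ is a finite union of intervals whose endpoints solve equations of degree at most four.

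\section{Technical appendix for Theorem \ref{thm:main}}

Constants $C,c>0$ depend only on $\kappa$ and $K$. We may assume that $h$ exceeds any such constant, since otherwise the theorem follows from $\Delta_\gamma\le P_\gamma$. We use three known results.

\emph{Bernstein's inequality} (Vershynin, 2018, Section 2.8). Let $\xi_1,\dots,\xi_k$ be independent and centered. If $|\xi_j|\le a$ and $\sum_j\E\xi_j^2\le v$, then $\Pr(|\sum_j\xi_j|>C(\sqrt{vt}+at))\le2e^{-t}$. The same holds with $v=ka^2$ if $\|\xi_j\|_{\psi_1}\le a$.

\emph{Berbee's coupling} (Berbee, 1979). Suppose the $\beta$-coefficient between $(\xi_1,\dots,\xi_{j-1})$ and $\xi_j$ is at most $\beta$ for every $j$. On an extended space there are independent $\xi_j^*$ with $\xi_j^*=_d\xi_j$ and $\Pr(\xi_j^*\ne\xi_j)\le\beta$.

\emph{Finner's inequality} (Finner, 1992). Let $y_1,\dots,y_J$ be independent, and let the event $E_k$ depend only on $(y_l)_{l\ne k}$. Then $\Pr(\bigcap_kE_k)\le\prod_k\Pr(E_k)^{1/(J-1)}$.

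Let $I_j^-$ be $I_j$ without its last $\lceil h^5\rceil$ periods, and let $I^0$ be the set of all removed periods. Then $|I^0|/T\le Ch^{-35}$. By Berbee's coupling and $\log N\le h$, there are independent $x_j^*=_d\zeta(I_j^-)$ such that $x_j^*=\zeta(I_j^-)$ for all $j$, except with probability $Ce^{-ch^5}$. All auxiliary variables are taken independent of $(u,\omega)$.

\subsection{Lemmas}

The first lemma limits the number of outcomes that matter.

\begin{lemma}\label{lem:list}
There is a nonrandom set $\mathcal G$ of outcomes with $|\mathcal G|\le\exp(Ch^3\log h)$ and
\[
\sum_{\gamma\notin\mathcal G}\Pr(d_\gamma(Z)>1/h)\le C/h .
\]
\end{lemma}

\begin{proof}
Let $J=\lceil C_1h^3\rceil$. Split $\{1,\dots,n\}$ into $J$ sets of size at most $2n/J$, and let $y_k$ be the sum of the $x_j^*$ over the $k$th set. Apply Bernstein's inequality with $t=3h$ to each of the $NKJ$ coordinates. Except with probability $C/h$,
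\[
\max_k\|y_k\|_\infty\le C\sqrt{h/J}+Ch/\sqrt n\le1/(2h),
\]
provided $C_1$ is large. By Assumption \ref{as}(c), except with probability $C/h$ we also have $\|Z-\mu-\sum_ky_k\|_\infty=\|\zeta(I^0)\|_\infty\le1/(2h)$.

Put $\gamma_k=\Gamma(\mu+\sum_{l\ne k}y_l)$. When both bounds hold, $d_\gamma(Z)>1/h$ implies $\gamma_1=\dots=\gamma_J=\gamma$. Let $\bar P_\gamma=J^{-1}\sum_k\Pr(\gamma_k=\gamma)$, so that $\sum_\gamma\bar P_\gamma=1$. Finner's inequality and the arithmetic-geometric mean inequality give
\[
\Pr(\gamma_1=\dots=\gamma_J=\gamma)\le\bar P_\gamma^{\,1+1/(J-1)} .
\]
Take $\mathcal G=\{\gamma:\bar P_\gamma\ge h^{-(J-1)}\}$. It has at most $h^{J-1}$ elements, and the last display sums to at most $1/h$ over its complement. The events $\{d_\gamma(Z)>1/h\}$ are disjoint, so the exceptional probability is counted only once.
\end{proof}

From now on fix a regular $\gamma$, and write $A=A_\gamma$, $d=d_\gamma$ and $p=p(\Lambda_\gamma B)$. Define
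\[
L(z)=A(z-\mu),\qquad b=\Var(Z)A',\qquad\|z\|_*=\max(\|z\|_\infty,|Az|).
\]
For a matrix with $q$ columns, let $\|b\|_*=\sup_{|v|=1}\|bv\|_*$. We have $Ab=I_q$ and $1\le\|b\|_*\le C$, by the Cauchy--Schwarz inequality. A \emph{coordinate} $f$ is any entry of $z$ or of $Az$, viewed as a linear function of $z$. There are at most $Ce^h$ coordinates, and $\max_f|f(z)|\le\|z\|_*\le C\max_f|f(z)|$. Every coordinate satisfies
\begin{equation}\label{eq:psi}
\|f(\zeta(I))\|_{\psi_1}\le\kappa(|I|/T)^{1/2},\qquad\|f(D_j(Z-\mu))\|_{\psi_1}\le C/n .
\end{equation}

\begin{lemma}\label{lem:approx}
There are independent centered vectors $x_1,\dots,x_n$ with $\|x_j\|_*\le2h^{-25}$, $\E f(x_j)^4\le C/n^2$ for all $f$, and
\begin{equation}\label{eq:b}
\Big\|\sum_j\E\,x_j(Ax_j)'-b\Big\|_*\le Ch^{-17}.
\end{equation}
Put $\Zc=\mu+\sum_jx_j$ and $\Lc=L(\Zc)$. There are $M=C_0h^2$, with $C_0$ a constant, and an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-h^4}$ on which
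\[
\|Z-\Zc\|_*\le Ch^{-13},\qquad|\Lc|\le M,\qquad\|\hat VA'-b\|_*\le Ch^{-13}.
\]
\end{lemma}

\begin{proof}
Let $x_j$ be $x_j^*\one\{\|x_j^*\|_*\le h^{-25}\}$ minus its mean. Since $\|f(x_j^*)\|_{\psi_1}\le Cn^{-1/2}\le Ch^{-30}$, the moment bound holds. For the same reason, truncation occurs with probability at most $Ce^{-ch^5}$, and the subtracted mean has norm at most $Ce^{-ch^5}$. Hence
\begin{equation}\label{eq:tiny}
\max_j\|\zeta(I_j^-)-x_j\|_*\le Ce^{-ch^5}\quad\text{except with probability }Ce^{-ch^5}.
\end{equation}
Fourth moments are bounded, so $f(\zeta(I_j^-)-x_j)$ has $L^2$ norm at most $Ce^{-ch^5}$. Also $\|f(\zeta(I^0))\|_{\psi_1}\le Ch^{-35/2}$. Thus $f(Z-\Zc)$ has $L^2$ norm at most $Ch^{-17}$, and \eqref{eq:b} follows by Cauchy--Schwarz.

Next use \eqref{eq:psi}, \eqref{eq:tiny} and Bernstein's inequality at tail level $e^{-2h^4}$, with a union bound over blocks and pairs of coordinates $f,\tilde f$. Except with probability $Ce^{-h^4}$,
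\begin{gather*}
\|Z-\Zc\|_*\le Ch^{4-35/2},\qquad|\Lc|\le C_0h^2,\\
\max_j\|\hat\zeta_j-x_j\|_*\le Ch^4\big\{(h^5/T)^{1/2}+1/n\big\}\le Ch^{-43},\\
\Big|\sum_j\big\{f(x_j)\tilde f(x_j)-\E f(x_j)\tilde f(x_j)\big\}\Big|\le Ch^{-28}.
\end{gather*}
On this event $\sum_jf(x_j)^2\le C$ and $\sum_jf(\hat\zeta_j-x_j)^2\le Ch^{-26}$. Cauchy--Schwarz and \eqref{eq:b} now give the bound on $\hat VA'=\sum_j\hat\zeta_j(A\hat\zeta_j)'$.
\end{proof}

Set $\delta=h^{-11}$. For a Gaussian vector, shifting by $bs$ is the same as multiplying the density by $e^{s'L-|s|^2/2}$. The next lemma is an approximate version of this Cameron--Martin formula.

\begin{lemma}\label{lem:shift}
Let $|s|\le3M$. Let $H,H^+\ge0$ be measurable, with $H$ bounded and $H(z)\le H^+(\tilde z)$ whenever $\|z-\tilde z\|_*\le\delta$. Then
\[
\E H(\Zc+bs)\le(1+C/h)\,\E\big[H^+(\Zc)e^{s'\Lc-|s|^2/2}\big]+Ce^{-h^5}\sup H .
\]
\end{lemma}

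\begin{proof}
Let $\mathsf P_j$ be the law of $x_j$. Since $|s'Ax_j|\le Ch^{-23}$ and $\E x_j=0$, the measure $(1+s'Ax)\mathsf P_j(dx)$ is a probability. Let $\tilde x_j$ have this law, and couple it maximally with $x_j$, independently over $j$. Restricted to $\{\tilde x_j\ne x_j\}$, the laws of $\tilde x_j$ and $x_j$ are $(s'Ax)_+\mathsf P_j(dx)$ and $(s'Ax)_-\mathsf P_j(dx)$. Therefore
\[
\sum_j\E f(\tilde x_j-x_j)^2\le2\sum_j\E\big[|s'Ax_j|f(x_j)^2\big]\le C|s|n^{-1/2}\le Ch^{-28}.
\]
The mean of $\sum_j(\tilde x_j-x_j)$ is $\sum_j\E\,x_j(Ax_j)'s$, which is within $Ch^{-15}$ of $bs$ by \eqref{eq:b}. Put $\tilde Z=\mu+\sum_j\tilde x_j$. Bernstein's inequality with $t=2h^5$ and a union bound show that, except with probability $Ce^{-h^5}$,
\[
\|\tilde Z-\Zc-bs\|_*\le C(h^{-23/2}+h^{-20}+h^{-15})\le\delta .
\]

Let $\mathcal F$ be the set of $(x_1,\dots,x_n)$ with $|\sum_jAx_j(Ax_j)'-I_q|\le h^{-6}$. The mean of $\sum_jA\tilde x_j(A\tilde x_j)'$ is $I_q+O(h^{-17})$, and its summands are bounded by $4h^{-50}$. By Bernstein's inequality, $(\tilde x_j)\in\mathcal F$ except with probability $Ce^{-h^5}$. Thus
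\begin{align*}
\E H(\Zc+bs)&\le\E\big[H^+(\tilde Z)\one\{(\tilde x_j)\in\mathcal F\}\big]+Ce^{-h^5}\sup H\\
&=\E\Big[H^+(\Zc)\one\{(x_j)\in\mathcal F\}\prod_j(1+s'Ax_j)\Big]+Ce^{-h^5}\sup H .
\end{align*}
Finally, $\log(1+t)\le t-t^2/2+t^3/3$ for $t>-1$. On $\mathcal F$ the logarithm of the product is therefore at most $s'\Lc-|s|^2/2+C|s|^2h^{-6}$, and $|s|^2h^{-6}\le Ch^{-2}$.
\end{proof}

Let $\eta=C_2h^{-6}$, where $C_2\ge1$ is fixed in Lemma \ref{lem:stable}. For $w\in\R^q$ and $u\in\R$, define
\[
z[w]=z+b(w-L(z)),\qquad m_u(z)=\nu\{w:d(z[w])>u\}.
\]
Then $L(z[w])=w$, $(z[w])[\tilde w]=z[\tilde w]$ and $m_u(z[w])=m_u(z)$. We shall use the bound
\begin{equation}\label{eq:mass}
m_u(z)\ge ch^{-6q}e^{-(M+1)^2/2}\ge e^{-M^2}\qquad\text{if }d(z)\ge u+\eta\text{ and }|L(z)|\le M .
\end{equation}
It holds because $d(z[w])>u$ whenever $|w-L(z)|<h^{-6}/\|b\|_*$.

The next lemma compares $\Zc$ with the point obtained by redrawing its contrast from the truncated normal law. Write $S^\delta$ for the set of points at $\|\cdot\|_*$-distance at most $\delta$ from $S$.

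\begin{lemma}\label{lem:redraw}
For every $u$ and every measurable $S\subset\{z:|L(z)|\le2M\}$,
\[
\E\Big[\one\{d(\Zc)>u+\eta,\ |\Lc|\le M\}\frac{\nu\{w:\Zc[w]\in S\}}{m_u(\Zc)}\Big]\le(1+C/h)\Pr(\Zc\in S^\delta)+Ce^{-h^4}.
\]
\end{lemma}

\begin{proof}
We use the convention $0/0=0$. Substituting $w=\Lc+s$, the left side equals $\int_{|s|\le3M}\E H_s(\Zc+bs)\,ds$, where
\[
H_s(z)=\one\{z\in S,\ d(z-bs)>u+\eta,\ |L(z)-s|\le M\}\,\varphi(L(z))/m_u(z).
\]
By \eqref{eq:mass} applied to $z-bs$, we have $H_s\le e^{M^2}$.

Suppose $H_s(z)>0$ and $\|z-\tilde z\|_*\le\delta$. Then $\|z[w]-\tilde z[w]\|_*\le C\delta\le\eta/2$ for all $w$, so $m_u(z)\ge m_{u+\eta/2}(\tilde z)$. Also $d(\tilde z-bs)>u+\eta/2$, so the latter mass is positive. Finally, $\varphi(L(z))\le e^{3M\delta}\varphi(L(\tilde z))$. Hence Lemma \ref{lem:shift} applies with
\[
H_s^+(z)=e^{3M\delta}\,\one\{z\in S^\delta,\ d(z-bs)>u+\eta/2\}\,\varphi(L(z))/m_{u+\eta/2}(z).
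\]
Now $\varphi(\Lc)e^{s'\Lc-|s|^2/2}=\varphi(\Lc-s)$ and $\Zc-bs=\Zc[\Lc-s]$. By the definition of $m_{u+\eta/2}$,
\[
\int H_s^+(\Zc)e^{s'\Lc-|s|^2/2}ds\le e^{3M\delta}\one\{\Zc\in S^\delta\}.
\]
We have $e^{3M\delta}\le1+C/h$, and the additive errors integrate to at most $CM^qe^{M^2-h^5}\le Ce^{-h^4}$.
\end{proof}

We next compare $p$ with an infeasible $p$-value. For $z$ with $d(z)>u$ and $L(z)\ne0$, put $v=L(z)/|L(z)|$ and
\begin{align*}
\mathcal T_u(z)&=\{\phi\ge0:d(z[\phi v])>u\},&
\pi_u(z)&=\chi\big(\mathcal T_u(z)\cap[|L(z)|,\infty)\big)/\chi(\mathcal T_u(z)),\\
\mathcal B_u(z)&=\{\phi\ge0:|d(z[\phi v])-u|\le\eta\}\cup(2M,\infty),&
\tau_u(z)&=2\chi(\mathcal B_u(z))/\chi(\mathcal T_u(z))+1/h .
\end{align*}
Let $S_u=\{z:d(z)>u+\eta,\ h^{-3}\le|L(z)|\le2M\}$.

\begin{lemma}\label{lem:stable}
The constant $C_2$ can be chosen so that the following holds on $\mathcal E$. If $z\in S_u$ and $\|Z-z\|_*\le2\delta$, then $d(Z)>u$ and $|p-\pi_u(z)|\le\tau_u(z)$.
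\end{lemma}

\begin{proof}
We have $d(Z)>u+\eta-2\delta>u$, so $\hat\gamma=\gamma$. Put $L=L(Z)$ and $\hat b=\hat VA'(A\hat VA')^{-1}$. On $\mathcal E$, both $|A\hat VA'-I_q|$ and $\|\hat b-b\|_*$ are at most $Ch^{-13}$. By \eqref{eq:W},
\[
W=L'(A\hat VA')^{-1}L,\qquad Z(\phi)=Z+\hat b\,(\phi L/\sqrt W-L).
\]
Since $|L-L(z)|\le2\delta$ and $h^{-3}\le|L(z)|\le2M$,
\[
\big|\sqrt W-|L(z)|\big|\le C\delta,\qquad|L/\sqrt W-v|\le Ch^{-8}.
\]
Hence $\|Z(\phi)-z[\phi v]\|_*\le C_2h^{-6}$ for $0\le\phi\le2M$, which defines $C_2$. The symmetric difference of $\mathcal T$ and $\mathcal T_u(z)$ thus lies in $\mathcal B_u(z)$.

The denominators of $p$ and $\pi_u(z)$ therefore differ by at most $\chi(\mathcal B_u(z))$. The numerators differ by at most $\chi(\mathcal B_u(z))+\chi(\mathcal I)$, where $\mathcal I$ is the interval between $\sqrt W$ and $|L(z)|$. As $p\le1$,
\[
|p-\pi_u(z)|\le\{2\chi(\mathcal B_u(z))+\chi(\mathcal I)\}/\chi(\mathcal T_u(z)).
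\]
The set $\mathcal T_u(z)$ contains the interval of radius $h^{-6}/\|b\|_*$ around $|L(z)|$, which contains $\mathcal I$. On that interval the log density $(q-1)\log\phi-\phi^2/2$ varies by at most $Ch^{-6}(h^3+h^2)\le1$. So $\chi(\mathcal I)/\chi(\mathcal T_u(z))\le C\delta h^6\le1/h$.
\end{proof}

Fix $\alpha\in[0,1]$. Set $\alpha_-=\alpha$, $\alpha_+=1-\alpha$ and
\[
S_u^-=\{z\in S_u:\pi_u(z)\le\alpha-\tau_u(z)\},\qquad S_u^+=\{z\in S_u:\pi_u(z)>\alpha+\tau_u(z)\}.
\]
In the last lemma, averaging over $u$ takes the place of any assumption on the shape of the selection region.

\begin{lemma}\label{lem:slice}
Fix $z$ with $|L(z)|\le M$, and let $\E_u$ average over $u\sim U[1/h,2/h]$. Then
\[
\E_u\Big[\one\{d(z)>u+\eta\}\Big(\alpha_\pm-\frac{\nu\{w:z[w]\in S_u^\pm\}}{m_u(z)}\Big)_+\Big]\le C/h .
\]
\end{lemma}

\begin{proof}
Write $F(w)=d(z[w])$ and $m_u=m_u(z)$, and let $d(z)>u+\eta$. Under $\nu$ the norm and direction of $w$ are independent. Given the direction and the event $F(w)>u$, the variable $\pi_u(z[w])$ is thus uniform and $\tau_u(z[w])$ is constant. Integrating over directions gives
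\[
\nu\{w:F(w)>u,\ \pi_u(z[w])\le\alpha-\tau_u(z[w])\}\ge(\alpha-1/h)m_u-2\nu\{|F-u|\le\eta\}-2\nu\{|w|>2M\}.
\]
The same holds for the upper tail with $1-\alpha$ on the right. Now remove the points with $z[w]\notin S_u$. By \eqref{eq:mass}, $\nu\{|w|>2M\}\le Ce^{-3M^2/2}\le Cm_u/h$. The positive part in the lemma is therefore at most $C/h+a_1(u)+a_2(u)$, where
\[
a_1(u)=\min\Big(1,\frac{3\nu\{|F-u|\le\eta\}}{m_u}\Big),\qquad a_2(u)=\frac{\nu\{|w|<h^{-3},\ F>u\}}{m_u}\le1 .
\]

Let $\lambda(t)=\min(-\log m_t,M^2)$, a nondecreasing function with values in $[0,M^2]$. Note that $\min(1,3(x-1))\le4\log x$ for $x\ge1$. If $u\le d(z)-2\eta$, then \eqref{eq:mass} gives
\[
a_1(u)\le4\log(m_{u-2\eta}/m_{u+\eta})=4\{\lambda(u+\eta)-\lambda(u-2\eta)\}.
\]
The right side has integral at most $12\eta M^2$ over $\R$. The remaining values of $u$ fill an interval of length $\eta$. Since $u$ has density $h$, the contribution of $a_1$ is at most $h\eta(12M^2+1)\le C/h$.

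For $a_2$, recall that $F$ is Lipschitz with constant $\|b\|_*$. If $u\ge F(0)+h^{-2}$, then $a_2(u)=0$. If $u\le F(0)-h^{-2}$, then $F>u$ on the ball $|w|<h^{-2}/\|b\|_*$, so $a_2(u)\le Ch^{-q}$. The other values of $u$ have probability at most $2/h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $E_-=\{d(Z)>u,\ p\le\alpha\}$ and $E_+=\{d(Z)>u,\ p>\alpha\}$. Both are contained in $\{\hat\gamma=\gamma\}$. If $\mathcal E$ holds and $\Zc\in(S_u^\pm)^\delta$, then $Z$ is within $2\delta$ of a point of $S_u^\pm$. By Lemma \ref{lem:stable}, $E_\pm$ then occurs.

Apply Lemma \ref{lem:redraw} to $S_u^\pm$, average over $u$, and use Lemma \ref{lem:slice} with $z=\Zc$. The integrand in that lemma vanishes unless $d(\Zc)>1/h$. We obtain
\[
\alpha_\pm\Pr\big(d(\Zc)>u+\eta,\ |\Lc|\le M\big)\le(1+C/h)\Pr(E_\pm)+\frac Ch\Pr(d(\Zc)>1/h)+Ce^{-h^4}.
\]
By Lemma \ref{lem:approx}, $\Pr(d(\Zc)>1/h)\le P_\gamma+Ce^{-h^4}$, and the probability on the left is at least $\Pr(d(Z)>u+2\eta)-Ce^{-h^4}$. Since $u$ is independent of $Z$,
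\[
\Pr(u<d(Z)\le u+2\eta)\le2\eta hP_\gamma .
\]
It follows that
\[
\Pr(E_\pm)\ge\alpha_\pm\Pr(d(Z)>u)-C(P_\gamma/h+e^{-h^4}).
\]
The events $E_-$ and $E_+$ partition $\{d(Z)>u\}$. The two lower bounds therefore give
\[
|\Pr(E_-)-\alpha\Pr(d(Z)>u)|\le C(P_\gamma/h+e^{-h^4}).
\]
On $\{\hat\gamma=\gamma,\ d(Z)\le u\}$ we have $p=\omega$, which contributes no error. This proves \eqref{eq:each}, because $h^4=T^{1/25}$.

The same observation gives $\Delta_\gamma\le\Pr(d_\gamma(Z)>1/h)$. Use this bound outside the set $\mathcal G$ of Lemma \ref{lem:list}, and \eqref{eq:each} inside it. The sum in \eqref{eq:sum} is then at most $C/h+C\exp(Ch^3\log h-h^4)\le C/h$. \qed

\section{Technical appendix for the remaining results}

\subsection{Proof of Proposition \ref{prop:fail}}

PCR and TSK coincide here. The $Z_i$ are independent and symmetric, with $\E Z_i^2=1$ and $\E Z_i^4\le3$. H\"older's inequality gives $\E|Z_i|\ge3^{-1/2}$. As $T$ is odd, $|Z_i|\ge T^{-1/2}$.

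The two initial centers are $O_p(N^{-1/2})$. By Lyapunov's central limit theorem, they differ by more than $N^{-2/3}$ with probability tending to one. The means of the positive and of the negative $Z_i$ are $\pm\E|Z_1|+O_p(N^{-1/2})$. Since $N^{-1/2}=o(T^{-1/2})$, the following holds with probability tending to one, for all $z$ with $\|z-Z\|_\infty\le2N^{-3/4}$. The initial centers keep their order, the first iteration splits the units by the sign of $Z_i$, and the second iteration repeats this split. All such $z$ thus have the same path.

The two groups have sizes $(1+o_p(1))N/2$. Hence $\sqrt W=(1+o_p(1))\sqrt N\,\E|Z_1|$ and $\|Z(\phi)-Z\|_\infty=(1+o_p(1))N^{-1/2}|\phi-\sqrt W|$. With probability tending to one, $\sqrt W\ge\sqrt N/2$ and $\mathcal T\supset[\sqrt W-N^{-1/4},\sqrt W]$. Mills' inequality then gives
\[
p_{\rm AO}\le\frac{\varphi(\sqrt W)/\sqrt W}{N^{-1/4}\varphi(\sqrt W)}\le2N^{-1/4}.
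\]
\qed

\subsection{Proof of Theorem \ref{thm:power}}

(a) The set $\{\Gamma=\gamma\}$ and the matrices $A$ and $b$ do not depend on $T$. The boundary of the set lies in the zero sets of finitely many nonzero polynomials, so it is Lebesgue null. By Lemma \ref{lem:approx} and Skorokhod's representation, we may assume that $(Z,\hat VA',u)\to(Z^*,b,0)$ almost surely, with $Z^*$ nondegenerate normal.

Both Wald statistics then have the same positive limit, and both perturbations converge to the same ray $Z^*(\phi)$. By Fubini's theorem in polar coordinates, almost surely this ray meets the boundary only for a null set of $\phi$. For every other $\phi$, the indicators of both truncation sets converge to $\one\{\Gamma(Z^*(\phi))=\gamma\}$. If $Z^*$ is an interior point of $\{\Gamma=\gamma\}$, then eventually $d(Z)>u$ and the limiting denominator is positive. Dominated convergence gives $p-p_{\rm AO}\to0$. If $Z^*$ is an exterior point, then eventually $\hat\gamma\ne\gamma$.

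(b) Let $\|z-\mu\|_\infty\le t=c\sqrt Ts_T$. The eigenvalues of $\Phi_i$ lie in $[1/\kappa,\kappa^2]$, so the minimal objective is at most $\kappa^2Nt^2$. At a minimizer, each true group therefore contains a unit within $\kappa^2t$ of its fitted center. So each true center, scaled by $\sqrt T$, has a fitted center within $(\kappa^2+1)t$. For small $c$ these $G$ fitted centers are distinct, and every unit is strictly closest to the one belonging to its true group. Thus $\Gamma(z)=\gamma^0$.

Since $\|Z-\mu\|_\infty=O_p(\log(NT))$, it follows that $d_{\gamma^0}(Z)\to\infty$ in probability. On $\mathcal E$ we have $\|Z(\phi)-Z\|_\infty\le C|\phi-\sqrt W|$ for every $r$. Hence there is $k_T\to\infty$ such that, with probability tending to one, $\mathcal T$ contains all $\phi\ge0$ within $k_T$ of $\sqrt W$, for every $r$.

If $\sqrt W\le k_T/2$, then $\mathcal T\supset[0,k_T]$, and the two $p$-values differ by at most $2\chi((k_T,\infty))$. Otherwise both are at most $\chi([\sqrt W,\infty))/\chi([\sqrt W-1,\sqrt W])$. This ratio tends to zero as $W\to\infty$.

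(c) The event $\|Z-\mu\|_\infty\le\log^2(NT)$ fails with probability at most $2N\exp(-\log^2(NT)/\kappa)\le C/T$. On it, $|\Lambda_\gamma(\hat B-B)|\le\rho_\gamma$ for all $\gamma$. Then $p^+=p$ at the true value, and $p^+(r)=0$ whenever $|\Lambda_{\hat\gamma}B-r|>2\rho_{\hat\gamma}$. \qed

\subsection{Proof of Theorem \ref{thm:coin}}

Let $J=\lceil e^{5\sqrt N}\rceil$. Draw independent $a_{tk}\sim\mathcal N(0,I_N)$ for $t\le T$ and $k\le J$, and put
\[
e_{tk}=(1-1/J)^{-1/2}\Big(a_{tk}-J^{-1}\sum_la_{tl}\Big).
\]
Given $a=(a_{tk})$, let $P_a$ be the law of the errors $\varepsilon_t=e_{tk_t}$, where $k_1,\dots,k_T$ are independent and uniform on $\{1,\dots,J\}$. Under $P_a$ the $\varepsilon_t$ are centered and independent over $t$. Averaged over $a$, the $\varepsilon_{it}$ are exactly independent $\mathcal N(0,1)$.

\emph{Step 1: $P_a\in\mathcal P_\kappa$ with probability tending to one.}
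Let $v$ range over the coordinate vectors and the normalized contrasts $\Lambda_\gamma'/|\Lambda_\gamma|$. These are at most $N+2^N$ unit vectors. Except with probability $TJe^{-N/2}\to0$, we have $|a_{tk}|\le2\sqrt N$ for all $t$ and $k$.

Consider $v'a_{tk}$, $(v'a_{tk})^2$ and $e^{|v'a_{tk}|}$, each multiplied by $\one\{|v'a_{tk}|\le2\sqrt N\}$. They are bounded by $e^{2\sqrt N}$. By Hoeffding's inequality, each average over $k$ is within $1/10$ of its mean, except with probability $2\exp(-ce^{\sqrt N})$. This bound survives a union over $t$ and $v$. So with probability tending to one, every $v'\varepsilon_t$ has variance at least $1/2$ and $\psi_1$ norm at most an absolute constant under $P_a$.

Bernstein's inequality then gives $\|\sum_{t\in I}v'\varepsilon_t\|_{\psi_1}\le C|I|^{1/2}$. Since $D_j=(|I_j|/T)I_N$, Assumption \ref{as} holds and all outcomes are regular, with an absolute constant $\kappa$.

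\emph{Step 2: the partition determines the data.}
Fix the realized sequence $(k_t)$, and let $\tilde Z$ be the value of $Z$ under a different sequence. Over the randomness of $a$, the pairs $(Z_i,\tilde Z_i)$ are independent bivariate normal, with unit variances and a correlation $\varrho$ satisfying $|\varrho|\le1-1/T$. Hence $1-\varrho^2\ge1/T$.

The partition $\Gamma(Z)$ splits the units at the midpoint of the two centers. This midpoint tends to zero in probability, by the consistency of KMeans for a standard normal sample (Pollard, 1981). By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one there are at least $cN/\sqrt T$ units within $T^{-1/2}$ of the midpoint on each side. Condition on such a $Z$, and form that many disjoint pairs $(i,l)$, with $Z_i$ below the midpoint and $Z_l$ above it.

The differences $\tilde Z_l-\tilde Z_i$ are conditionally independent and normal, with means at most $2T^{-1/2}$ in absolute value and variances at least $2/T$. Each takes either sign with probability bounded away from zero. If $\Gamma(\tilde Z)=\Gamma(Z)$, they all have the same sign. This has probability at most $2\exp(-cN/\sqrt T)$.

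There are at most $J^T\le\exp(6T\sqrt N)$ sequences, and $T\sqrt N=o(N/\sqrt T)$ because $N/T^3\to\infty$. Let $\mathcal U$ be the event that no other sequence yields the realized partition. A union bound gives $\Pr(\mathcal U)\to1$.

\emph{Step 3.}
Given $a$, each outcome arising on $\mathcal U$ corresponds to a single data set. Therefore
\[
\E_{P_a}\big[(\Psi-\alpha)_+\one_{\mathcal U}\big]\le\sum_\gamma\Big(\E_{P_a}\big[(\Psi-\alpha)\one\{\hat\gamma=\gamma\}\big]\Big)_+ .
\]
Average over $a$. By Steps 1 and 2 and the hypothesis, $\E_0(\Psi-\alpha)_+\to0$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akg\"un, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.
\item Akg\"un, O., A. Pirotte, G. Urga and Z. Yang (2026). Testing clustered equal predictive ability with unknown clusters. arXiv:2507.14621, version of November 2026.
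\item Andrews, I., T. Kitagawa and A. McCloskey (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139, 305--358.
\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.
\item Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item Chang, J., X. Chen and M. Wu (2024). Central limit theorems for high dimensional dependent data. \emph{Bernoulli} 30, 712--742.
\item Chen, Y. T. and L. L. Gao (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.
\item Chen, Y. T. and D. M. Witten (2023). Selective inference for $k$-means clustering. \emph{Journal of Machine Learning Research} 24(152), 1--41.
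\item Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. \emph{Proceedings of the 41st ACM Symposium on Theory of Computing}, 371--380.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability} 20, 1893--1901.
\item Gao, L. L., J. Bien and D. Witten (2024). Selective inference for hierarchical clustering. \emph{Journal of the American Statistical Association} 119, 332--342.
\item Lee, J. D., D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.
\item Lin, C.-C. and S. Ng (2012). Estimation of panel data models with parameter heterogeneity when group membership is unknown. \emph{Journal of Econometric Methods} 1, 42--55.
\item Patton, A. J. and B. M. Weller (2023). Testing for unobserved heterogeneity via $k$-means clustering. \emph{Journal of Business \& Economic Statistics} 41, 737--751.
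\item Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{Annals of Statistics} 9, 135--140.
\item Tian, X. and J. Taylor (2017). Asymptotics of selective inference. \emph{Scandinavian Journal of Statistics} 44, 480--499.
\item Tibshirani, R. J., A. Rinaldo, R. Tibshirani and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. \emph{Annals of Statistics} 46, 1255--1287.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wan, C., J. Sun and X. Xu (2025). Conditional selective inference for the selected groups in panel data. arXiv:2511.04466.
\end{list}}

\end{document}
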